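# Projection-based Sign Tests beyond Elliptical Symmetry: When Is the Inverse Norm Weight Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Zou and Li showed that, for high-dimensional elliptical data, the locally best projection test based on weighted spatial signs uses the inverse norm weight and projects on the standardized shift. They left the extension to generalized elliptical distributions open. We settle it for centrally symmetric errors with known standardization and a fourth moment bound on the inverse radius. The competing weights have bounded kurtosis and a logarithmic derivative controlled by a parameter $L$. However the radius depends on the sign, the same test is within any fixed factor of the best on a subspace of shifts of codimension $O(\log 2L)$. This order is sharp and does not involve the dimension $p$. For other isotropic sign distributions, under moment and small-ball conditions, the weight is optimal for every such radius and almost all directions if and only if quadratic forms of the sign concentrate. Finally, let generalized elliptical data carry Gaussian measurement error of relative size $\eta\to0$, with sample size at most polynomial in $p$ and a logarithmic moment bound on the radius. For almost all directions the test is then optimal among all tests against two-sided local alternatives if $p\eta^2/\log p\to\infty$. This can fail if $p\eta^2=O(\log p)$.

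**Keywords** Generalized elliptical distribution, high-dimensional location test, inverse norm weight, locally optimal test, spatial sign

**MR(2010) Subject Classification** 62H15

## 1 Introduction

High-dimensional observations often have heavy tails, and their size is often related to their direction. This paper studies the effect of that dependence on optimal location tests. Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample from a $p$-variate distribution with center of symmetry $\boldsymbol\mu$, and consider
$$H_0:\boldsymbol\mu=\mathbf 0\ \longleftrightarrow\ H_1:\boldsymbol\mu\ne\mathbf 0.\tag{1.1}$$

Spatial signs give robust tests of (1.1) for large $p$ [19], and weighting each sign by a function $K$ of the radius can raise their power. In fixed dimension the best weight depends on the elliptical density [9]. In high dimension, Feng [3] and Feng, Liu and Ma [5] found that $K(r)=1/r$ is best for sum-type statistics. Chen, Zou and Li [2, Theorem 2.1] optimized the weight and a projection matrix together. Their optimum is $K(r)=1/r$ with a single projection on the standardized shift. The inverse norm principle has also been developed for directional data [18] and fund selection [22]; see [4] for a recent account. Estimation of the projection direction is studied in [12, 13].

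The elliptical optimality proofs factor the covariance of a weighted sign into a radial part and an angular part, and then apply the Cauchy–Schwarz inequality. The factorization fails in the generalized elliptical family [6, 14], where the sign is uniform but the radius may depend on it in any way. Zhang and Feng [21] detect radial–directional dependence in real data. The extension to this family is raised as a research question in [2, Section 2.3], and we know of no earlier answer.

We work, as Theorem 2.1 of [2] does, with known standardization, local alternatives and the oracle direction. The errors are centrally symmetric and satisfy a fourth moment bound on the inverse radius. There are three main results.

1. For every such generalized elliptical law, the test of [2] remains nearly optimal among regular weighted-sign projection tests outside a few exceptional directions. Such directions do occur, and we determine the order of their number (Theorem 2.2).
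2. For nonuniform isotropic signs satisfying Assumption 2 below, we give a necessary and sufficient condition for inverse norm weighting to be optimal in almost all directions, whatever the radius (Theorem 2.3).
3. For generalized elliptical data with vanishing measurement error, the test is optimal among all tests in almost all directions once the error exceeds the order $\sqrt{\log p/p}$. This order is sharp. The result needs $\log n=O(\log p)$ and a logarithmic moment bound (Theorem 2.5).

The mechanism is that the radius is a single number. Observed at finite resolution, it has little entropy, so conditioning on it changes the law of the sign in only a few directions. This principle underlies Chang's lemma [1], its entropic proof [10], and the level-one inequality of Talagrand [16]; we use Gaussian forms of these arguments. Leeb [11] proves related results on conditional moments in most directions. Smoothing a location score by Gaussian noise is also an established device [8].

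Section 2 treats the one-sample problem and Section 3 the two-sample problem. Section 4 concludes, and the Appendix contains the proofs.

## 2 Weighted-sign Projection Tests with a Dependent Radius

Let $\boldsymbol\Gamma$ be a known nonsingular matrix, and write
$$\boldsymbol\varepsilon=\boldsymbol\Gamma(\mathbf X-\boldsymbol\mu)=R\mathbf U,\qquad R=\|\boldsymbol\varepsilon\|>0,\qquad \mathbf W=\sqrt p\,\mathbf U.$$
We scale $\boldsymbol\Gamma$ so that $E(R^{-2})=1$. Limits are taken as $n,p\to\infty$, and all laws, weights and directions may depend on $n$. A level $\alpha\in(0,1)$ and a constant $\zeta>1$ are fixed throughout.

### 2.1 Local Power of a Weight and a Projection

**Assumption 1** The vectors $\boldsymbol\varepsilon$ and $-\boldsymbol\varepsilon$ have the same law, $E(R^{-2})=1$, and $E(R^{-4})\le\zeta$.

**Assumption 2** There are a constant $C_0$ and a function $\omega$, both free of $p$, with $\omega(s)\to0$ as $s\downarrow0$, such that for all unit vectors $\mathbf d$ and all $s>0$,
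$$E|\mathbf d^\top\mathbf W|^6\le C_0,\qquad \Pr(|\mathbf d^\top\mathbf W|\le s)\le\omega(s).$$

Symmetry ensures that the weighted signs are centered under $H_0$. Assumption 2 concerns only the marginal law of $\mathbf U$, and it holds with absolute constants when $\mathbf U$ is uniform. Neither a density nor independence of $R$ and $\mathbf U$ is required.

For $L\ge1$, let $\mathcal K_L$ consist of the positive, locally Lipschitz functions $K$ on $(0,\infty)$ with
$$|K'(r)|\le L(1+r^{-1})K(r)\ \text{ a.e.},\qquad EK^2(R)=1,\qquad EK^4(R)\le\zeta .$$
This class contains $K_*(r)=1/r$. The kurtosis bound is the one used in [2]. The smoothness condition of [2] is imposed only at large radii, and corresponds there to $L\asymp\sqrt p$ when the unscaled radius is of order $\sqrt p$. We allow any $L=o(p)$.

Put $\mathbf V_i=K(\|\boldsymbol\Gamma\mathbf X_i\|)\boldsymbol\Gamma\mathbf X_i/\|\boldsymbol\Gamma\mathbf X_i\|$, $\bar{\mathbf V}=n^{-1}\sum_i\mathbf V_i$ and $\widehat{\mathbf B}=n^{-1}\sum_i\mathbf V_i\mathbf V_i^\top$. For a $p\times k$ matrix $\mathbf D$ of rank $k$, reject $H_0$ when
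$$Q(K,\mathbf D)=n\bar{\mathbf V}^\top\mathbf D(\mathbf D^\top\widehat{\mathbf B}\mathbf D)^{-1}\mathbf D^\top\bar{\mathbf V}$$
exceeds the upper $\alpha$ quantile $\chi^2_{k,\alpha}$. We studentize because $E(\mathbf V_i\mathbf V_i^\top)$ need no longer be a multiple of the identity. The local alternatives of [2] take the form
$$\boldsymbol\Gamma\boldsymbol\mu=t\mathbf h/\sqrt{np},\qquad \|\mathbf h\|=1,\quad t=O(1).\tag{2.1}$$
Write $\beta_k(\delta)=\Pr\{\chi_k^2(\delta)>\chi^2_{k,\alpha}\}$, and define the efficacy
$$e(K,\mathbf d;\mathbf h)=\frac{[E\{K(R)/R\}]^2(\mathbf d^\top\mathbf h)^2}{E\{K^2(R)(\mathbf d^\top\mathbf W)^2\}}.$$

**Proposition 2.1** *Let Assumptions 1 and 2 hold, let $k$ be fixed, and let $K\in\mathcal K_L$ with $L=o(p)$. Under (2.1), the rejection probability of $Q(K,\mathbf D)$ is*
$$\beta_k\Big(t^2\max_{\mathbf 0\ne\mathbf d\in\operatorname{span}\mathbf D}e(K,\mathbf d;\mathbf h)\Big)+o(1).$$
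*No relation between $n$ and $p$ is needed.*

The function $\beta_k(\delta)$ increases in $\delta$ and decreases in $k$ [7], so $k=1$ is always best. The direction $E(\mathbf V)$ of [2] is shown there to be proportional to $\mathbf h$ to first order. We therefore call $Q_*=Q(K_*,\mathbf h)$ the inverse norm test. Its efficacy is $1/v(\mathbf h)$, where
$$v(\mathbf h)=E\{R^{-2}(\mathbf h^\top\mathbf W)^2\}.$$
The asymptotic relative efficiency of its best competitor is
$$\Lambda_L(\mathbf h)=v(\mathbf h)\sup_{K\in\mathcal K_L,\ \mathbf d\ne\mathbf 0}e(K,\mathbf d;\mathbf h)\ \ge1 .$$
The competitor may use both $\mathbf h$ and the law of $\boldsymbol\varepsilon$.

If $E(\mathbf W\mathbf W^\top\mid R)=\mathbf I$, the Cauchy–Schwarz inequality gives $\Lambda_L\equiv v\equiv1$. This covers elliptical laws and recovers the conclusion of [2, Theorem 2.1] for $\mathcal K_L$.

### 2.2 Optimal Direction and Weight for Generalized Elliptical Distributions

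Under Assumption 1, the generalized elliptical model says exactly that $\mathbf U$ is uniform on the sphere.

The conclusion of [2] cannot hold for every direction in this model. Let $R$ take two values in the ratio $1:2$, according as $|W_1|$ is below or above its median, and let $\mathbf h=(1,0,\dots,0)^\top$. The two values of $u(R)=E(W_1^2\mid R)$ tend to about $0.143$ and $1.857$. The weight proportional to $1/\{ru(r)\}$ at the two radii then has limiting efficiency about
$$(0.8\times0.143+0.2\times1.857)(0.8/0.143+0.2/1.857)\approx2.8$$
relative to $Q_*$. The main theorem shows that there are very few such directions.

**Theorem 2.2** (i) *For every $\gamma>0$ there is a constant $C$, depending only on $\gamma$ and $\zeta$, with the following property. If Assumption 1 holds, $\mathbf U$ is uniform and $L\ge1$, then there is a positive semidefinite matrix $\mathbf G$ with $\operatorname{tr}\mathbf G\le C\log(2L)$ such that*
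$$\max\{\Lambda_L(\mathbf h)-1,\ |v(\mathbf h)-1|\}\le\gamma+\mathbf h^\top\mathbf G\mathbf h\quad\text{for all unit }\mathbf h.\tag{2.2}$$

(ii) *There are constants $c,C'>0$, depending only on $\zeta$, with the following property. If $2\le 2m\le p$ and $L\ge C'4^m$, then some law satisfying Assumption 1 with uniform $\mathbf U$ has $\Lambda_L(\mathbf h)\ge1+c$ for all unit $\mathbf h$ in an $m$-dimensional subspace.*

Discarding the eigenvectors of $\mathbf G$ with eigenvalues above $\gamma$ leaves a subspace of codimension at most $C\gamma^{-1}\log(2L)$ on which $\Lambda_L\le1+2\gamma$. Likewise, at most $C\gamma^{-1}\log(2L)$ members of any orthonormal basis have $\Lambda_L>1+2\gamma$. By (ii), the order $\log L$ cannot be reduced. For bounded $L$, the number of exceptions stays bounded as $p$ grows.

Suppose that $L=o(p)$ and that $\mathbf h$ is drawn from any distribution with $\|E\mathbf h\mathbf h^\top\|\log(2L)\to0$. Then $\Lambda_L(\mathbf h)\to1$ and $v(\mathbf h)\to1$ in probability. Thus $Q_*$ is asymptotically optimal in its class and has the same limiting power as under ellipticity. This covers dense random shifts, and also a shift in one standardized coordinate chosen at random from many more than $\log(2L)$ candidates.

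### 2.3 Extension to General Sign Distributions

Say that a statement holds *for almost all directions* if it holds along every sequence $\mathbf h\in\mathcal H_p$, for some sets $\mathcal H_p$ whose uniform measure on the sphere tends to one. With $\|\mathbf A\|$ the spectral norm, define
$$\Delta_p=\sup_{\mathbf A=\mathbf A^\top,\ \|\mathbf A\|\le1}E\{\mathbf U^\top\mathbf A\mathbf U-p^{-1}\operatorname{tr}\mathbf A\}^2 .$$

**Theorem 2.3** *Fix a sequence of symmetric laws for $\mathbf U$ that satisfy Assumption 2.*

(i) *Suppose that $L\Delta_p\to0$. For every joint law of $(R,\mathbf U)$ satisfying Assumption 1, $\Lambda_L(\mathbf h)\to1$ and $v(\mathbf h)\to1$ for almost all directions.*

(ii) *Suppose that $E\mathbf W\mathbf W^\top=\mathbf I$ and $\Delta_p\not\to0$. Along a subsequence there are a two-valued radius satisfying Assumption 1, constants $b,c>0$, and a weight $K_b(r)\propto r^{-1-b}$ in $\mathcal K_2$ such that, for almost all directions,*
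$$\sup_{\mathbf d}e(K_b,\mathbf d;\mathbf h)\ge(1+c)\sup_{\mathbf d}e(K_*,\mathbf d;\mathbf h).$$

The isotropy condition in (ii) says that $\boldsymbol\Gamma$ is Tyler's standardization [17]. Under it, and for fixed $L\ge2$, the condition $\Delta_p\to0$ is therefore necessary and sufficient for the conclusion of (i). When it fails, even the best projection does not rescue the inverse norm weight. Yaskov [20] showed that the same concentration condition characterizes the Marchenko–Pastur law for all orthogonal projections of an isotropic vector.

The independent component model of [2, Theorem 2.2] can now be multiplied by an arbitrarily dependent scale.

**Corollary 2.4** *Let $\boldsymbol\varepsilon=\xi\mathbf Z$ satisfy Assumption 1, where $\xi>0$ may depend on $\mathbf Z$. Suppose that the components of $\mathbf Z$ are independent and symmetric, with unit variances, uniformly bounded sixth moments and uniformly bounded densities. Then Assumption 2 holds and $\Delta_p=O(1/p)$. Hence Theorem 2.3(i) applies for every $L=o(p)$.*

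### 2.4 Asymptotic Power Comparison with All Tests

A generalized elliptical law can be singular, and a test that exploits its support may detect arbitrarily small shifts. A comparison with all tests therefore needs some regularity. A vanishing measurement error is enough to provide it. Suppose that under (2.1) we observe
$$\mathbf Y_i=\sqrt p\,\boldsymbol\Gamma\mathbf X_i+\eta\mathbf N_i=t\mathbf h/\sqrt n+R_i\mathbf W_i+\eta\mathbf N_i,\tag{2.3}$$
where the $\mathbf N_i\sim N_p(\mathbf 0,\mathbf I)$ are independent of each other and of the sample. We compute $Q_*$ from the vectors $\mathbf Y_i/\sqrt p$, and write $E_t$ for expectation under (2.3). Competing tests may be randomized and may use $\mathbf h$, $\eta$ and the law of $\boldsymbol\varepsilon$.

**Theorem 2.5** *Let $\eta\to0$ and $\log n=O(\log p)$. Consider laws that satisfy Assumption 1, have uniform $\mathbf U$, and have $E\log(1+R)=O(\log p)$.*

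(i) *Suppose that $p\eta^2/\log p\to\infty$. For every such sequence of laws there are positive semidefinite matrices $\mathbf G$ with $\operatorname{tr}\mathbf G=O(\eta^{-2}\log p)$ such that the following holds whenever $\mathbf h^\top\mathbf G\mathbf h\to0$, and hence for almost all directions. For each fixed $t$, the rejection probability of $Q_*$ tends to $\beta_1(t^2)$, and all tests $\Psi_n$ with $\limsup E_0\Psi_n\le\alpha$ satisfy*
$$\limsup\tfrac12(E_t\Psi_n+E_{-t}\Psi_n)\le\beta_1(t^2).$$

(ii) *Suppose that $p\eta^2=O(\log p)$. There are such a sequence of laws and a constant $c>0$ for which the following holds for almost all directions. The rejection probability of $Q_*$ still tends to $\beta_1(t^2)$, but some test of asymptotic level $\alpha$ has power at least $\beta_1\{(1+c)t^2\}-o(1)$ for each fixed $t$.*

Part (i) also has a consequence for error-free data. In almost all directions, no test can beat $Q_*$ in two-sided local power unless its size or power is sensitive to this vanishing perturbation.

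## 3 Extension to the Two-sample Problem

Consider independent samples of sizes $n_1,n_2$, with centers $\boldsymbol\mu_1,\boldsymbol\mu_2$ and a common error law. Assume that $n_1/(n_1+n_2)$ has a limit in $(0,1)$, and put $n_0=n_1n_2/(n_1+n_2)$. As in [2, Theorem 3.1], form the weighted signs about $(\boldsymbol\mu_1+\boldsymbol\mu_2)/2$. Let $\bar{\mathbf V}_1,\bar{\mathbf V}_2$ be their sample means and $\widehat{\mathbf B}$ their pooled second moment matrix. Define
$$Q^{(2)}(K,\mathbf D)=n_0(\bar{\mathbf V}_1-\bar{\mathbf V}_2)^\top\mathbf D(\mathbf D^\top\widehat{\mathbf B}\mathbf D)^{-1}\mathbf D^\top(\bar{\mathbf V}_1-\bar{\mathbf V}_2).$$

**Theorem 3.1** *Under the conditions of Proposition 2.1 and the alternatives $\boldsymbol\Gamma(\boldsymbol\mu_1-\boldsymbol\mu_2)=t\mathbf h/\sqrt{n_0p}$, the test $Q^{(2)}(K,\mathbf D)$ has the rejection probability given in that proposition. Consequently the efficiency comparisons in Theorems 2.2 and 2.3 and Corollary 2.4 hold for it.*

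## 4 Concluding Remarks

Within the class of weighted-sign projection tests, the optimality of the inverse norm weight in almost all directions is governed by the concentration of quadratic forms of the sign. Independence of the radius is not needed, although it removes the exceptional directions.

The results bear on sample splitting when $\boldsymbol\Gamma$ is known. For a unit vector $\mathbf d$ we have $e(K,\mathbf d;\mathbf h)=(\mathbf d^\top\mathbf h)^2e(K,\mathbf d;\mathbf d)$. Hence, given a direction $\widehat{\mathbf d}$ computed from an independent sample, no weight in $\mathcal K_L$ improves on $K_*$ by more than the factor $\Lambda_L(\widehat{\mathbf d})$, whether or not $\widehat{\mathbf d}$ is consistent. We have not treated the estimation of $\boldsymbol\Gamma$, asymmetric errors or finite-sample performance.

## Appendix

In the proofs of Proposition 2.1 and Lemma A.1, $c$ and $C$ denote positive constants depending only on $\zeta$, $C_0$ and $\omega$, and $C_\gamma$ may also depend on $\gamma$. No constant depends on $n$ or $p$.

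Write $w(r)=K(r)/r$ and $\mathbf M_K=E\{K^2(R)\mathbf W\mathbf W^\top\}$. Inside expectations, $K$ and $w$ stand for $K(R)$ and $w(R)$. For $K\in\mathcal K_L$,
$$Ew\le1,\quad Ew^2\le\zeta,\quad |(\log w)'(r)|\le2L(1+r^{-1}),\quad c\mathbf I\preceq\mathbf M_K\preceq C\mathbf I.\tag{A.1}$$
The lower bound follows from $\mathbf d^\top\mathbf M_K\mathbf d\ge s^2\{1-\sqrt{\zeta\omega(s)}\}$ for unit $\mathbf d$, with $s$ small. The other bounds follow from the definitions and the Cauchy–Schwarz inequality.

**Proof of Proposition 2.1** The statistic depends on $\mathbf D$ only through its span. We may therefore assume that $\mathbf D^\top\mathbf M_K\mathbf D=\mathbf I_k$, and then $\|\mathbf D\|\le C$ by (A.1).

Put $\boldsymbol\theta=\boldsymbol\Gamma\boldsymbol\mu$ and $r_i=\|\boldsymbol\varepsilon_i+\boldsymbol\theta\|$. By Markov's inequality, the event $\mathcal E=\{\min_iR_i\ge2\|\boldsymbol\theta\|\}$ has probability at least $1-4t^2/p$. On $\mathcal E$ we have $r_i\ge R_i/2$ and
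$$|r_i-R_i|\le\frac{|r_i^2-R_i^2|}{R_i}\le\frac{2|t\,\mathbf h^\top\mathbf W_i|}{p\sqrt n}+\frac{t^2}{npR_i}.$$
Let $a_i=\log\{w(r_i)/w(R_i)\}$. By (A.1), $|a_i|\le4L(1+R_i^{-1})|r_i-R_i|$ on $\mathcal E$. The moment assumptions give $E(1_{\mathcal E}\sum_ia_i^2)=O(L^2/p^2)$, so
$$\sum_i\{\exp(a_i)-1\}^2=o_P(1).$$

Now
$$\sqrt{p/n}\,\mathbf D^\top\mathbf V_i=\exp(a_i)\mathbf x_i,\qquad \mathbf x_i=n^{-1/2}K(R_i)\mathbf D^\top\mathbf W_i+n^{-1}t\,w(R_i)\mathbf D^\top\mathbf h .$$
Since $\sum_i\|\mathbf x_i\|^2=O_P(1)$, the Cauchy–Schwarz inequality shows that dropping the factors $\exp(a_i)$ changes both the sum of these vectors and the sum of their outer products by $o_P(1)$.

The vector $K(R)\mathbf D^\top\mathbf W$ is centered and has covariance $\mathbf I_k$. By Hölder's inequality its moment of order $12/5$ is bounded. Lyapunov's theorem, the weak law of large numbers and $Ew^2\le\zeta$ therefore give
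$$\sqrt{np}\,\mathbf D^\top\bar{\mathbf V}-t(Ew)\mathbf D^\top\mathbf h\xrightarrow{d}N_k(\mathbf 0,\mathbf I_k),\qquad p\mathbf D^\top\widehat{\mathbf B}\mathbf D\xrightarrow{P}\mathbf I_k.\tag{A.2}$$
Finally, $(Ew)^2\|\mathbf D^\top\mathbf h\|^2$ is bounded and equals the maximum in the statement. □

The next two lemmas are used to prove Theorem 2.2.

**Lemma A.1** *Under Assumptions 1 and 2, for every $\gamma>0$ and $L\ge1$ there is a partition of $(0,\infty)$ into $J\le C_\gamma L$ intervals $I_j$ such that (2.2) holds with*
$$\mathbf G=C_\gamma\sum_jq_j(\mathbf M_j^{1/2}-\mathbf I)^2,\qquad q_j=\Pr(R\in I_j),\quad \mathbf M_j=E(\mathbf W\mathbf W^\top\mid R\in I_j).$$
*Intervals of probability zero are omitted from the sum.*

*Proof* Define
$$\rho=\sup_{K\in\mathcal K_L}\|E\{w(\mathbf W\mathbf W^\top-\mathbf I)\}\mathbf h\|.$$
Then $\rho\le C$, and the choice $K=K_*$ gives $|v(\mathbf h)-1|\le\rho$. For any $K$ and $\mathbf d$,
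$$(Ew)\,\mathbf d^\top\mathbf h=E\{(K\,\mathbf d^\top\mathbf W)(R^{-1}\mathbf h^\top\mathbf W)\}-\mathbf d^\top E\{w(\mathbf W\mathbf W^\top-\mathbf I)\}\mathbf h.$$
Normalize $\mathbf d^\top\mathbf M_K\mathbf d=1$, so that $\|\mathbf d\|\le C$. The Cauchy–Schwarz inequality yields $e(K,\mathbf d;\mathbf h)^{1/2}\le v(\mathbf h)^{1/2}+C\rho$. Hence $\Lambda_L(\mathbf h)\le1+C\rho$, and it remains to bound $\rho$.

Fix $T\ge2$. Divide $[1/T,T]$ into at most $4LT^3+1$ intervals of length at most $1/(4LT^2)$, and add the two outer intervals. By (A.1), $\log w$ varies by at most $1/T$ on each inner interval. Let $\underline w=\min(T,\inf_{I_j}w)$ on an inner interval $I_j$, and $\underline w=0$ on the outer ones. Then
$$0\le w-\underline w\le w/T+w1_{\{w>T\}}+w1_{\{R>T\}}+w1_{\{R<1/T\}}.$$
The four terms have expectations at most $1/T$, $\zeta/T$, $1/T$ and $\sqrt\zeta/T$. Also $E(w-\underline w)^2\le\zeta$. Interpolation between $L^1$ and $L^2$ gives $\|w-\underline w\|_{L^{3/2}}\le CT^{-1/3}$.

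For unit $\mathbf d$, the variable $\mathbf d^\top(\mathbf W\mathbf W^\top-\mathbf I)\mathbf h$ is bounded in $L^3$. Hölder's inequality thus gives
$$\rho\le CT^{-1/3}+T\sup_{\|\mathbf d\|=1}\sum_jq_j|\mathbf d^\top(\mathbf M_j-\mathbf I)\mathbf h|.$$
Factor $\mathbf M_j-\mathbf I=(\mathbf M_j^{1/2}+\mathbf I)(\mathbf M_j^{1/2}-\mathbf I)$, and note that
$$\sum_jq_j\|(\mathbf M_j^{1/2}+\mathbf I)\mathbf d\|^2\le2E(\mathbf d^\top\mathbf W)^2+2\le C.$$
It follows that
$$\rho\le CT^{-1/3}+CT\Big\{\sum_jq_j\,\mathbf h^\top(\mathbf M_j^{1/2}-\mathbf I)^2\mathbf h\Big\}^{1/2}.$$
Choose $T$ large in terms of $\gamma$, and apply the arithmetic–geometric mean inequality to the second term. □

**Lemma A.2** *Let $\mathbf U$ be uniform, let $f\ge0$ be a random variable with $Ef=1$, and put $\mathbf M=E(f\mathbf W\mathbf W^\top)$. Then $\operatorname{tr}(\mathbf M^{1/2}-\mathbf I)^2\le2E(f\log f)$.*

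*Proof* Let $\chi>0$ be independent of $(f,\mathbf U)$ with $\chi^2\sim\chi_p^2$. Then $\mathbf Z=\chi\mathbf U$ is standard normal. Under the measure $f\,dP$, its second moment matrix is $\mathbf M$. By Jensen's inequality, its Kullback–Leibler divergence from $N_p(\mathbf 0,\mathbf I)$ is at most $E(f\log f)$.

The centered normal law maximizes entropy for a given second moment matrix. Hence this divergence is at least $\frac12\sum_l(\lambda_l-1-\log\lambda_l)$, where the $\lambda_l$ are the eigenvalues of $\mathbf M$. Finally, $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$. □

**Proof of Theorem 2.2** (i) Apply Lemma A.2 with $f=1_{\{R\in I_j\}}/q_j$. The matrix of Lemma A.1 then satisfies
$$\operatorname{tr}\mathbf G\le2C_\gamma\sum_jq_j\log(1/q_j)\le2C_\gamma\log J\le C\log(2L).$$

(ii) Let $S_j=\operatorname{sgn}W_j$. Take $R$ to be an injective function of $(S_1S_2,\dots,S_1S_{2m})$, with equally spaced values whose extremes have ratio $1+\delta$. Scale it so that $ER^{-2}=1$. Then $(1+\delta)^{-1}\le R\le1+\delta$, and Assumption 1 holds if $(1+\delta)^2\le\zeta$.

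Consider the subspace defined by $h_{2j-1}=h_{2j}$ for $j\le m$ and $h_j=0$ for $j>2m$. The signs of $\mathbf W$ are independent of its absolute values, and $E|W_1W_2|=2/\pi$. So for a unit $\mathbf h$ in this subspace,
$$u:=E\{(\mathbf h^\top\mathbf W)^2\mid R\}=1+\frac2\pi\sum_{i\ne j}h_ih_jS_iS_j.$$
Since $h_j^2\le1/2$, we have $\operatorname{var}(u)=8\pi^{-2}(1-\sum_jh_j^4)\ge4/\pi^2$. Also $Eu=1$ and $Eu^4\le105$. Hölder's inequality gives $E|u-1|\ge c_1$ for an absolute constant $c_1\in(0,1)$.

Choose $0<a\le c_1$ with $(1+a)^2\le\zeta$. Before normalization, set $K(R)=1+a1_{\{u<1\}}$. Its kurtosis $EK^4/(EK^2)^2$ is at most $\zeta$, and
$$(EK)^2\ge EK^2-a^2/4,\qquad E(K^2u)\le EK^2-ac_1.$$
Since $EK^2\le4$, it follows that
$$v(\mathbf h)\,e(K,\mathbf h;\mathbf h)\ge(1+\delta)^{-4}(1+ac_1/8).$$
This is at least $1+c$ if $\delta$ is small in terms of $\zeta$. Interpolate $\log K$ linearly between the values of $R$, and extend it by constants. Its slope is at most $C'4^m$, so the normalized weight lies in $\mathcal K_L$. □

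**Proof of Theorem 2.3** (i) Let $\|\cdot\|_1$ be the trace norm. By duality and the Cauchy–Schwarz inequality,
$$q_j\|\mathbf M_j-\mathbf I\|_1=\sup_{\mathbf A=\mathbf A^\top,\ \|\mathbf A\|\le1}E\{1_{\{R\in I_j\}}(\mathbf W^\top\mathbf A\mathbf W-\operatorname{tr}\mathbf A)\}\le p\sqrt{q_j\Delta_p}.$$
We have $(\sqrt\lambda-1)^2\le|\lambda-1|$ and $\sum_j\sqrt{q_j}\le\sqrt J$. So for fixed $\gamma$, the matrix of Lemma A.1 has $\operatorname{tr}\mathbf G=O(p\sqrt{L\Delta_p})=o(p)$. For uniform $\mathbf h$, $E(\mathbf h^\top\mathbf G\mathbf h)=p^{-1}\operatorname{tr}\mathbf G\to0$. Since $\gamma$ is arbitrary, the claim follows.

(ii) The variable $\mathbf U^\top\mathbf A\mathbf U-p^{-1}\operatorname{tr}\mathbf A$ is centered and bounded by 2. Along a subsequence we can therefore choose $\mathbf A$ so that its positive part has mean at least a constant $\delta>0$. Let $\mathcal S$ be the event that it is positive, and put
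$$q=\Pr(\mathcal S),\qquad \mathbf T=E(1_{\mathcal S}\mathbf W\mathbf W^\top).$$
Then $\mathbf 0\preceq\mathbf T\preceq\mathbf I$, $\operatorname{tr}\mathbf T=pq$, and $p^{-1}\operatorname{tr}\{\mathbf A(\mathbf T-q\mathbf I)\}\ge\delta$. Hence a uniformly chosen eigenvalue $\tau$ of $\mathbf T$ lies in $[0,1]$ and satisfies $E\tau=q$ and $E|\tau-q|\ge\delta$.

Fix $s_0\in(1,2]$ with $s_0^2\le\zeta$, and define $R^{-2}\propto1+(s_0-1)1_{\mathcal S}$. The event $\mathcal S$ is symmetric, so Assumption 1 holds. For $0\le b\le1$ we have $K_b^2(R)\propto1+(s-1)1_{\mathcal S}$ with $s=s_0^{1+b}\le\zeta$. Thus $K_b\in\mathcal K_2$, and $K_0=K_*$.

In general $\sup_{\mathbf d}e(K,\mathbf d;\mathbf h)=(Ew)^2\mathbf h^\top\mathbf M_K^{-1}\mathbf h$. For uniform $\mathbf h$, a quadratic form of bounded spectral norm differs from its normalized trace by $o_P(1)$. Therefore
$$\sup_{\mathbf d}e(K_b,\mathbf d;\mathbf h)=F(s)+o_P(1),\qquad F(s)=\frac{(1-q+q\sqrt{ss_0})^2}{1-q+qs_0}\,E\frac1{1+(s-1)\tau}.$$
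Put $y=1+(s_0-1)\tau\in[1,2]$. Jensen's inequality gives $F(s_0)=Ey\,Ey^{-1}\ge1$, and differentiation gives
$$(s_0-1)(\log F)'(s_0)=\frac{Ey^{-2}}{Ey^{-1}}-\frac1{Ey}\ge\frac{\operatorname{var}(y^{-1})}{Ey^{-1}}\ge\frac{(s_0-1)^2\delta^2}{16}.$$
The second derivative of $\log F$ is uniformly bounded on $[1,4]$. A sufficiently small fixed $b>0$ thus gives $F(s)\ge(1+2c)F(s_0)$ for some $c>0$. □

**Proof of Corollary 2.4** Here $\mathbf W=\sqrt p\,\mathbf Z/\|\mathbf Z\|$. Conditioning on the $|Z_j|$ and applying Khintchine's inequality gives $E|\mathbf d^\top\mathbf W|^6\le15\max_jEW_j^6$ for unit $\mathbf d$. Moreover,
$$EW_j^6\le8EZ_j^6+p^3\Pr(\|\mathbf Z\|^2<p/2).$$
The probability is exponentially small, because the $Z_j^2$ are independent and nonnegative with mean one and bounded variances.

If independent variables have densities bounded by $B$, every linear combination with a unit coefficient vector has density bounded by $\sqrt2B$ [15]. Thus
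$$\Pr(|\mathbf d^\top\mathbf W|\le s)\le\Pr(|\mathbf d^\top\mathbf Z|\le\sqrt s)+\Pr(\|\mathbf Z\|^2>p/s)\le C\sqrt s+s.$$
Finally, for $\|\mathbf A\|\le1$ we have $|\mathbf U^\top\mathbf A\mathbf U-\mathbf Z^\top\mathbf A\mathbf Z/p|\le|1-\|\mathbf Z\|^2/p|$ and $\operatorname{var}(\mathbf Z^\top\mathbf A\mathbf Z)\le Cp$. Hence $\Delta_p=O(1/p)$. □

**Proof of Theorem 2.5** Let $\mathbf G_1=(\mathbf M_{K_*}^{1/2}-\mathbf I)^2$. Lemma A.2 with $f=R^{-2}$, Jensen's inequality and the triangle inequality give
$$\operatorname{tr}\mathbf G_1\le2\log\zeta,\qquad \{v(\mathbf h)^{1/2}-1\}^2\le\mathbf h^\top\mathbf G_1\mathbf h.\tag{A.3}$$
Steps 1–4 prove (i). Steps 1 and 5 prove (ii).

*Step 1: power of $Q_*$ when $v(\mathbf h)\to1$.* If $\eta=0$, use Proposition 2.1. Otherwise put $R'=\|\boldsymbol\varepsilon+\eta\mathbf N/\sqrt p\|$ and $\mathbf W'=(R\mathbf W+\eta\mathbf N)/R'$. For fixed $l>0$ and large $p$,
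$$E(R'^{-l}\mid\boldsymbol\varepsilon)\le\min(R^{-l},C_l\eta^{-l}).$$
The first bound holds because $\|\mathbf x\|^{-l}$ is superharmonic. The second holds because a noncentral chi-square variable is stochastically larger than a central one. Taking $l=4,6,12$ gives $ER'^{-4}\le\zeta$ and $E|\mathbf h^\top\mathbf W'|^6\le C$.

Since $1/R$ is tight, $R'/R\to1$ in probability. So $1/R'-1/R$ and $\mathbf h^\top\mathbf W'/R'-\mathbf h^\top\mathbf W/R$ tend to zero in probability. They also tend to zero in $L^2$, being bounded in $L^{12/5}$. Consequently
$$ER'^{-2}\to1,\qquad E(\mathbf h^\top\mathbf W'/R')^2\to1.$$
The proof of Proposition 2.1 used the small-ball condition only to bound the variance from below, and the second limit supplies that bound. It therefore applies to the noisy data, and the rejection probability tends to $\beta_1(t^2)$.

*Step 2: reduction to a discrete scale.* Assume that $p\eta^2/\log p\to\infty$. Take $\chi$ as in Lemma A.2, independent of $(\boldsymbol\varepsilon,\mathbf N)$. Then $R\mathbf W=\xi\mathbf Z$, where $\mathbf Z=\chi\mathbf U$ is standard normal and $\xi=R\sqrt p/\chi$. Let $\delta=\eta/(np)$ and $\widehat\xi=\delta\lceil\xi/\delta\rceil$.

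Replace each $\xi_i$ by $\widehat\xi_i$ in (2.3). Conditioning on the $(\xi_i,\mathbf Z_i)$ shows that the Kullback–Leibler divergence between the two sample laws is at most $np\delta^2/(2\eta^2)\to0$, for every $t$. By Pinsker's inequality we may work with the modified sample. We also reveal the $\widehat\xi_i$ to the tester, which only enlarges the class of tests.

Comparison with the probabilities $6/(\pi^2j^2)$ on the positive integers bounds the Shannon entropy:
$$H(\widehat\xi)\le1+2E\log\lceil\xi/\delta\rceil=O(\log p).\tag{A.4}$$
The last step uses $E\log(1+R)=O(\log p)$, $\log n=O(\log p)$ and $\eta\ge p^{-1/2}$ for large $p$.

*Step 3: the score.* Let $x$ be a value of $\widehat\xi$ with probability $q_x>0$. Define
$$s_x=(x^2+\eta^2)^{1/2},\quad a_x(\mathbf z)=\Pr(\widehat\xi=x\mid\mathbf Z=\mathbf z),\quad b_x(\mathbf z)=E\,a_x\{(x\mathbf z+\eta\mathbf N)/s_x\}.$$
Write $s=s_{\widehat\xi}$ and $\widetilde{\mathbf Z}=(\widehat\xi\mathbf Z+\eta\mathbf N)/s$, so that an observation is $t\mathbf h/\sqrt n+s\widetilde{\mathbf Z}$. For fixed $x$, the vector $(x\mathbf Z+\eta\mathbf N)/s_x$ has the standard normal density $\phi$. Conditioning on this vector gives
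$$\Pr(\widehat\xi=x,\ \widetilde{\mathbf Z}\in d\mathbf z)=b_x(\mathbf z)\phi(\mathbf z)\,d\mathbf z.$$
The function $b_x$ is smooth and even, takes values in $(0,1]$, and satisfies
$$\nabla b_x(\mathbf z)=(x/\eta)\,E[\mathbf N\,a_x\{(x\mathbf z+\eta\mathbf N)/s_x\}].$$

We now use the Gaussian level-one inequality. If $0\le a\le1$, $b=Ea(\mathbf N)>0$ and $\mathbf m=E\{\mathbf Na(\mathbf N)\}/b$, then Jensen's inequality gives
$$\exp(\|\mathbf m\|^2)\le E\{a(\mathbf N)\exp(\mathbf m^\top\mathbf N)\}/b\le\exp(\|\mathbf m\|^2/2)/b.$$
Thus $\|\mathbf m\|^2\le2\log(1/b)$, and so $\|\nabla\log b_x\|^2\le2(x/\eta)^2\log(1/b_x)$.

Put $\boldsymbol\tau=-s^{-1}\nabla\log b_{\widehat\xi}(\widetilde{\mathbf Z})$. Since $x\le s_x$, $\int b_x\phi=q_x$, and $b\mapsto b\log(1/b)$ is concave,
$$E\|\boldsymbol\tau\|^2\le\frac2{\eta^2}\sum_x\int b_x\log(1/b_x)\,\phi\le\frac{2H(\widehat\xi)}{\eta^2}.$$
By symmetry, $E\boldsymbol\tau=\mathbf 0$. Define $\mathbf G=\mathbf G_1+E\boldsymbol\tau\boldsymbol\tau^\top$. By (A.3) and (A.4), $\operatorname{tr}\mathbf G=O(\eta^{-2}\log p)=o(p)$.

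*Step 4: the power bound.* Suppose that $\mathbf h^\top\mathbf G\mathbf h\to0$. The joint density of the $(\widehat\xi_i,\mathbf Y_i)$ is
$$F_t=\prod_is_i^{-p}\phi(\mathbf z_i)\,b_{\widehat\xi_i}(\mathbf z_i),\qquad \mathbf z_i=(\mathbf Y_i-t\mathbf h/\sqrt n)/s_i.$$
Set
$$S_n=n^{-1/2}\sum_i\mathbf h^\top\mathbf Y_i/s_i^2,\qquad I_n=n^{-1}\sum_is_i^{-2},\qquad \ell_t=\exp(tS_n-t^2I_n/2).$$
Then
$$\partial_t(F_t/\ell_t)=T_tF_t/\ell_t,\qquad T_t=-n^{-1/2}\sum_is_i^{-1}\mathbf h^\top\nabla\log b_{\widehat\xi_i}(\mathbf z_i).$$
Step 3 gives $E_t|T_t|\le(\mathbf h^\top\mathbf G\mathbf h)^{1/2}$ for every $t$.

Fix $A>0$. On $\Omega=\{|S_n|\le A,\ I_n\le2\}$, the $\ell_u$ with $|u|\le|t|$ are bounded above and below by positive constants. Integrating the derivative from $0$ to $\pm t$ yields
$$\int_\Omega|F_{\pm t}-\ell_{\pm t}F_0|\le C_{A,t}(\mathbf h^\top\mathbf G\mathbf h)^{1/2}\to0.\tag{A.5}$$

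Next, $s^{-1}\le\chi/(R\sqrt p)$ is bounded in $L^4$, and $|\mathbf h^\top\widetilde{\mathbf Z}|\le|\mathbf h^\top\mathbf Z|+|\mathbf h^\top\mathbf N|$ is bounded in $L^6$. Moreover, $s/R\to1$ and $\mathbf h^\top(\widetilde{\mathbf Z}-\mathbf W)\to0$ in probability. As in Step 1, and using (A.3), we obtain $Es^{-2}\to1$ and $E(\mathbf h^\top\widetilde{\mathbf Z}/s)^2\to1$. Hence under $F_t$, $I_n\to1$ in probability and $S_n\xrightarrow{d}N(t,1)$ by Lyapunov's theorem.

Let $g(x)=\exp(-t^2/2)\cosh(tx)$ and $g_0=g(z_{\alpha/2})$, where $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of a standard normal variable $N$. Use (A.5) and the inequality $\Psi_ng(S_n)\le g_0\Psi_n+\{g(S_n)-g_0\}_+$ to obtain
$$\limsup\tfrac12(E_t\Psi_n+E_{-t}\Psi_n)\le g_0\alpha+E\{g(N)-g_0\}_++\Pr(|N+t|>A).$$
The first two terms sum to $E\{g(N)1_{\{|N|>z_{\alpha/2}\}}\}=\beta_1(t^2)$. Letting $A\to\infty$ proves (i).

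*Step 5: sharpness.* Suppose that $\eta^2\le C_1\log p/p$. A test can add further independent noise, so it suffices to construct the law and the competitor for $\eta^2=C_1\log p/p$. Define
$$m=\lfloor\tfrac14\log_2p\rfloor,\qquad \sigma_j=\operatorname{sgn}\cos(W_j/\eta),\qquad R=r_0\Big(1+\delta_0\sum_{j\le m}2^{-j}\sigma_j\Big),$$
where $r_0$ makes $ER^{-2}=1$. The $\sigma_j$ are even in each coordinate of $\mathbf W$. For a small fixed $\delta_0>0$, Assumption 1 holds and $R\in[1/2,2]$.

Distinct values of $R$ are at least a constant times $p^{-1/4}$ apart. With probability tending to one, $\max_i\|\mathbf N_i\|\le2\sqrt p$, and then
$$\max_i\big|\|\mathbf Y_i\|/\sqrt p-R_i\big|\le2\eta+|t|/\sqrt{np}=o(p^{-1/4}).$$
On this event all the radii, and hence all the signs $\sigma_j$, can be read from the data. We may therefore treat them as observed.

Let $\lambda^2=\sum_{j\le m}h_j^2$. For almost all directions, $p\lambda^2/m\to1$ and, by (A.3), $v(\mathbf h)\to1$. In particular, $\lambda/\eta$ tends to a positive constant. For one observation $\mathbf Y$, put
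$$\psi=\lambda^{-1}\sum_{j\le m}h_j\sigma_j\sin\{Y_j/(R\eta)\}.$$
Write $Y_j/(R\eta)=A_j+u_j$, where $A_j=W_j/\eta+N_j/R$ and $u_j=th_j/(R\eta\sqrt n)=O(n^{-1/2})$. Then
$$\psi=\lambda^{-1}\sum_{j\le m}h_j\sigma_j\sin A_j\cos u_j+\lambda^{-1}\sum_{j\le m}h_j\sigma_j\cos A_j\sin u_j.\tag{A.6}$$
Let $\psi_0$ be the value of $\psi$ at $t=0$.

Changing the sign of any one pair $(W_j,N_j)$ preserves the joint law, $R$ and all the $\sigma_j$. This has three consequences:

- $E\psi_0=0$, $E\psi_0^2\le1$ and $E\psi_0^4\le3$.
- The first sum in (A.6) differs from $\psi_0$ by a centered variable of variance $o(1)$.
- The covariance of $\psi_0$ with $\mathbf h^\top(R\mathbf W+\eta\mathbf N)/R^2$ has only diagonal terms, so it is $O(\lambda)=o(1)$.

The second sum in (A.6) is bounded by $2|t|\lambda/(\eta\sqrt n)=O(n^{-1/2})$. Since
$$E(\sigma_j\cos A_j\mid\mathbf W)=|\cos(W_j/\eta)|\exp\{-1/(2R^2)\},$$
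its mean is $\{t\kappa+o(1)\}/\sqrt n$, where
$$\kappa=\frac1{\lambda\eta}\sum_{j\le m}h_j^2\,E\big[R^{-1}|\cos(W_j/\eta)|\exp\{-1/(2R^2)\}\big].$$
The density of $W_1$ converges in $L^1$ to the normal density. The Riemann–Lebesgue lemma therefore gives $E|\cos(W_j/\eta)|\ge E\cos^2(W_1/\eta)\to1/2$. Thus $\kappa$ is bounded away from zero and infinity.

By Lyapunov's theorem, the statistic
$$n^{-1/2}\sum_i(\mathbf h^\top\mathbf Y_i/R_i^2+\kappa\psi_i)$$
is asymptotically normal with mean $t(1+\kappa^2)$ and variance $1+\kappa^2E\psi_0^2\le1+\kappa^2$. The two-sided test based on its standardized value has asymptotic level $\alpha$ and power at least $\beta_1\{(1+\kappa^2)t^2\}-o(1)$. Together with Step 1, this proves (ii). □

**Proof of Theorem 3.1** About the midpoint, the two samples have standardized shifts $\pm t\mathbf h/(2\sqrt{n_0p})$. Each is of the form (2.1) for its own sample size. Normalize $\mathbf D^\top\mathbf M_K\mathbf D=\mathbf I_k$ and apply (A.2) to both samples. By independence,
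$$\sqrt{n_0p}\,\mathbf D^\top(\bar{\mathbf V}_1-\bar{\mathbf V}_2)-t(Ew)\mathbf D^\top\mathbf h\xrightarrow{d}N_k(\mathbf 0,\mathbf I_k),$$
and the pooled matrix satisfies $p\mathbf D^\top\widehat{\mathbf B}\mathbf D\to\mathbf I_k$ in probability. The conclusion follows as in Proposition 2.1. □
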